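# ALIGNMENT OF INEXACT LOCAL COORDINATES WITH OPTIMAL ERROR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alignment methods assemble global coordinates for a point set from local coordinates on overlapping patches. The alignment matrix does this exactly for exact data, but it can amplify errors by a factor that grows with the number of patches. We show that this amplification can be removed. For regular coverings of a Lipschitz domain, convex or not, we give an algorithm that recovers the points up to a rigid motion, with relative error at most a constant times the average local error. The constant does not depend on the number of patches, and the local errors need be neither small nor random. For the mean square error the algorithm runs in nearly linear time. We also determine the minimax error for independent centered errors of size $\sigma$ on a domain $L$ patches across. It is of order $\sigma\sqrt{\log L}+\sigma^2L$ in the plane and $\sigma+\sigma^2L$ in higher dimensions, and it is attained in polynomial time.

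**1. Introduction.** In manifold learning, sensor network localization and the registration of scans, a large configuration is seen only through small pieces, each in its own coordinate system. Let $\tau_1,\dots,\tau_N\in\mathbb R^d$ be the unknown points. Let the index sets $I_1,\dots,I_s$, called patches, cover $\{1,\dots,N\}$. On patch $i$ we are given centered local coordinates $\theta^{(i)}_j$ with

$$O_i\theta_j^{(i)}=\tau_j-\bar\tau_i+\xi_j^{(i)},\qquad j\in I_i. \tag{1.1}$$

Here $O_i$ is an unknown orthogonal matrix, $\bar\tau_i$ is the mean of the patch, and $\xi^{(i)}$ is an error with root mean square $\delta_i$. The task is to find the $\tau_j$ up to a rigid motion. We use units in which the patches have size about $1$ and the configuration has diameter about $L$. Errors of size $\delta$ can hide a dilation by $1+c\delta$, so a reconstruction error of order $\delta L$ is unavoidable.

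Ye, Zha and Li [20] analyzed the alignment step of the LTSA method [22] for exact data. They proved that, for a fully overlapped covering, the null space of the alignment matrix and a linear post-processing step recover the points up to a rigid motion. They posed the dependence on errors in the local coordinates as a problem for further study.

Later work has approached this problem mainly through spectral gaps. The gap of the alignment matrix was estimated in [14, 21]. Chaudhury, Khoo and Singer [5] proved stability of spectral and semidefinite relaxations of rigid registration, and Kohli, Mishne and Cloninger [13] treated gradient descent started from the spectral solution. These guarantees involve gaps that close as $L$ grows. For random points in the unit cube, with squared distances known to within $\Delta$ up to range $r$, Javanmard and Montanari [10] showed that a semidefinite program has worst case error $\Delta/r^4$, up to a power of the average degree. Dilation gives only the lower bound $\Delta/r^2$. They also proposed independent errors and gross errors for further study. Shortest path methods avoid spectral gaps (see [2]), but they require a convex domain and control of every local error, and they have a discretization bias.

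In this paper we show that the bound $\delta L$ can be attained efficiently, with $\delta$ the $\ell^p$ average of the $\delta_i$ for any fixed $1<p<\infty$ (Theorem 4.4). The matrices $O_i$ are recovered with error $O(\delta)$, and a fixed small fraction of the patches may carry arbitrary coordinates. To our knowledge, no efficient method was known to have such a guarantee uniformly in the number of patches. The alignment matrix can have error of order $L$ when $\delta$ is of order $1/L$, and even the exact minimizer of the least squares registration problem does not satisfy the bound. For independent errors we find the minimax rate, which contains a term $\sigma^2L$ that no linearized analysis detects (Theorem 5.1).

The algorithm has three ingredients. A form of maximum variance unfolding [19, 3] orients the patches of any ball to a fixed accuracy. A sweep through nested balls combines these orientations so that the remaining error is not concentrated. A linearized step, controlled by Korn's inequality, then halves the error. Our use of mean oscillation follows John [11] and Fefferman and Stein [8], and the form of the estimate is suggested by the rigidity theorem of Friesecke, James and Müller [9]. That theorem bounds a given deformation by its strain; it does not construct a deformation from local data.

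Section 2 introduces regular coverings, and Section 3 treats the unfolding of a ball. Section 4 gives the algorithm and the main theorem. Independent errors are treated in Section 5 and applications in Section 6. Section 7 contains concluding remarks.

NOTATION. We write $|\cdot|$ for the Euclidean norm, the Frobenius norm and cardinality, and $\|\cdot\|_{\rm op}$ for the spectral norm. An orthogonal matrix nearest to $M$ is denoted by $\pi(M)$, a Euclidean ball by $\mathbb B(x,r)$, and the average over a set $A$ by $\operatorname{av}_A$. Put $k_i=|I_i|$ and $n=\sum_ik_i$. For $v$ defined on $I_i$, with mean $\bar v_i$, let
$$|v|_i=(\operatorname{av}_{j\in I_i}|v_j|^2)^{1/2},\qquad (Dv)_i=|v-\bar v_i|_i .$$
For a family indexed by patches, $\|a\|_p=(\operatorname{av}_i|a_i|^p)^{1/p}$. For functions defined on the patches we use $|\cdot|_i$ in this formula. Finally,
$$\operatorname{Err}(y)=\min_{U,b}(\operatorname{av}_j|y_j-U\tau_j-b|^2)^{1/2},$$
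where $U$ is orthogonal. The constants $C,c>0$ depend only on $d$, $p$ and the number $\Lambda\ge2$ below, unless indicated otherwise.

**2. Regular Coverings.** We begin with a quantitative form of the full overlap condition of [20].

DEFINITION 2.1. *Patches $i$ and $l$ are firmly overlapped if $|I_i\cap I_l|\ge\max(k_i,k_l)/\Lambda$ and the covariance matrix of their common points is at least $\Lambda^{-1}I$.*

DEFINITION 2.2. *Let $\Omega\subset\mathbb R^d$ be bounded and open, and call $\operatorname{dist}(z,\partial\Omega)$ the depth of $z\in\Omega$. The domain $\Omega$ is regular if the following hold.*

*(a) Any $x,x'\in\Omega$ are joined in $\Omega$ by a curve of length at most $\Lambda|x-x'|$, on which each point has depth at least $\Lambda^{-1}$ times its arc length to the nearer end.*

*(b) For $x\in\Omega$ and $r,t>0$, the points of $\Omega\cap\mathbb B(x,r)$ of depth at most $t$ have volume at most $\Lambda tr^{d-1}$.*

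A bounded Lipschitz domain and all its dilates are regular with a common $\Lambda$. Let $L=\operatorname{diam}\Omega$. By (a), $\Omega\cap\mathbb B(x,r)$ contains a ball of radius $cr$ whenever $x\in\Omega$ and $r\le L$. Also by (a), $\Omega$ is a John domain. Hence the Poincaré and Korn inequalities hold for $1<p<\infty$ and $u\in W^{1,p}(\Omega;\mathbb R^d)$ [7]:

$$\|u-\operatorname{av}_\Omega u\|_{L^p}\le CL\|\nabla u\|_{L^p},\qquad \min_{W=-W^T}\|\nabla u-W\|_{L^p}\le C\|\operatorname{sym}\nabla u\|_{L^p}. \tag{2.1}$$

DEFINITION 2.3. *The covering is $\Lambda$-regular if there are a regular domain $\Omega$ with $L\ge1$ and centers $c_i\in\Omega$ with the following properties.*

*(a) The points of patch $i$ lie in $\mathbb B(c_i,\Lambda)$.*

*(b) The balls $\mathbb B(c_i,1)$ cover $\Omega$, and no unit ball contains the centers of more than $\Lambda$ patches.*

*(c) If $|c_i-c_l|\le4$, then $i$ and $l$ are joined by a chain of at most $\Lambda$ firm overlaps.*

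We assume throughout that the covering is $\Lambda$-regular. The algorithms know $\Lambda$, but not $\Omega$, the centers or the $\delta_i$.

Call two patches adjacent if they share a point. Let $\rho$ be the resulting graph distance and $B(i,r)=\{l:\rho(i,l)\le r\}$. Mark points at spacing at most $1$ on the curve from $c_i$ to $c_l$, and choose a center within distance $1$ of each. This gives a chain of at most $\Lambda^2|c_i-c_l|+\Lambda$ firm overlaps. Therefore

$$\frac{|c_i-c_l|}{2\Lambda}\le\rho(i,l)\le\Lambda^2|c_i-c_l|+\Lambda,\qquad |B(i,r)|\asymp\min(r,L)^d\quad(r\ge1), \tag{2.2}$$

where the second statement follows from the first by comparing volumes.

LEMMA 2.4. *Let $v_j\in\mathbb R^d$, let $\varphi_i(x)=b_i+M_i(x-\bar\tau_i)$, and put $\mu_i=|v-\varphi_i(\tau)|_i$. There is a fixed partition of unity $\{\chi_i\}$ on $\Omega$, with $\chi_i=0$ outside $\mathbb B(c_i,2)$, such that $u=\sum\chi_i\varphi_i$ satisfies*

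$$|u-\varphi_i|+|\nabla u-M_i|\le C\sum_{l\in B(i,\Lambda)}\mu_l\quad\text{a.e. on }\Omega\cap\mathbb B(c_i,1). \tag{2.3}$$

*Consequently,*

$$\min_{W=-W^T}\|M-W\|_p\le C(\|\operatorname{sym}M\|_p+\|\mu\|_p), \tag{2.4}$$

$$\min_b\|v-b\|_p\le CL\|Dv\|_p. \tag{2.5}$$

*Proof.* Divide the functions $(2-|x-c_i|)_+$ by their sum, which is at least $1$ on $\Omega$. The resulting $\chi_i$ have bounded gradients. If $i$ and $l$ are firmly overlapped, then $\varphi_i-\varphi_l$ has root mean square at most $\sqrt\Lambda(\mu_i+\mu_l)$ on the common points. The covariance bound gives
$$|M_i-M_l|+|(\varphi_i-\varphi_l)(c_i)|\le C(\mu_i+\mu_l).$$
Sum this along the chains of Definition 2.3(c) and use $u-\varphi_i=\sum_l\chi_l(\varphi_l-\varphi_i)$. This proves (2.3).

The sets $\Omega\cap\mathbb B(c_i,1)$ have volume at least $c$ and bounded overlap. Thus (2.4) follows from (2.3) and Korn's inequality. For (2.5), take $M_i=0$ and $b_i=\bar v_i$ and use the Poincaré inequality. $\square$

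A *frame field* assigns an orthogonal matrix to each patch of some set. For frame fields $F,G$ on $A$, define the pseudometric
$$\operatorname{dist}_A(F,G)=\min_U\operatorname{av}_A|F_i-UG_i|,\qquad U\text{ orthogonal}.$$
We call $F$ *$\epsilon$-accurate* on $A$ if $\operatorname{dist}_A(F,O)\le\epsilon$. The *fit* of $G$ to $F$ on $A$ is $\hat UG$, where $\hat U=\pi(\operatorname{av}_AF_iG_i^T)$. For orthogonal $U$ we have $|\pi(M)-U|\le2|M-U|$, and so

$$|\hat U-U|\le2\operatorname{av}_A|F-UG|,\qquad \operatorname{av}_A|F-\hat UG|\le3\operatorname{dist}_A(F,G). \tag{2.6}$$

Until the end of Section 4 the data are *clipped*: if $|\theta^{(i)}|_i>\Lambda$, we rescale $\theta^{(i)}$ so that $|\theta^{(i)}|_i=\Lambda$. This is the projection onto a convex set containing the exact coordinates. It does not increase $\delta_i$, and afterwards $\delta_i\le2\Lambda$.

We shall minimize functions of the form
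$$\sum_i|y-b_i-A_i\theta^{(i)}|_i^2+\sum_iw_i|b_i-z_i|^2,\qquad w_i\ge0,$$
over $y$, $b$ and matrices $A_i$ in given convex sets. Let $f(A)$ be the minimum over $y,b$. It is a convex quadratic with Hessian at most $2\Lambda^2$. A projected gradient step $A'\to A''$ of length $1/(2\Lambda^2)$ does not increase $f$, and satisfies $f(A'')-f(A)\le\Lambda^2\sum_i(|A'_i-A_i|^2-|A''_i-A_i|^2)$ for every feasible $A$. After $m$ steps from $A^0$, therefore,

$$f(A^m)\le f(A)+\frac{\Lambda^2}{m}\sum_i|A_i-A_i^0|^2\quad\text{for every feasible }A. \tag{2.7}$$

Each step solves a system whose matrix is a graph Laplacian plus a nonnegative diagonal. This takes expected time nearly linear in the number of nonzeros and logarithmic in the accuracy [16]. Since $m$ will be a constant, the errors of these solves grow only by a constant factor. We suppress such tolerances in the proofs. We count real arithmetic operations, with a $d\times d$ singular value decomposition at unit cost.

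**3. Unfolding a Ball of Patches.** We now find accurate frames on a ball whose average error is small. It is essential that the required smallness does not depend on the radius.

Put $K=8\Lambda^4$ and fix $0<\gamma\le1/(4\Lambda)$. For a patch $o$ and $t\ge1/\gamma$, let $B_m=B(o,K^mt)$ for $m=0,1,2$. The *spread* of a family $z$ on $B_1$ is the seminorm $(\operatorname{av}_{i,l\in B_1}|z_i-z_l|^2)^{1/2}$. The following procedure allows patches to shrink, which makes the constraints convex, and then approximately maximizes the spread. In it, $C_0$ is a sufficiently large constant.

**ALGORITHM 3.1. Unfold$(o,t)$:**

1. Partition $B_1$ into cells by assigning each patch to a nearest member of a maximal $\gamma t$-separated subset.
2. For each $z:B_1\to\gamma t\mathbb Z^d\cap\mathbb B(0,C_0t)$ that is constant on cells, take $\lceil d\Lambda^2/\gamma^2\rceil$ projected gradient steps from $A=0$ for
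$$\sum_{i\in B_2}|y-b_i-A_i\theta^{(i)}|_i^2+t^{-2}\sum_{i\in B_1}|b_i-z_i|^2,\qquad\|A_i\|_{\rm op}\le1 .$$
3. Among the $z$ with final value at most $C_0\gamma^2|B_2|$, choose one of largest spread. Return the corresponding $\pi(A_i)$, $i\in B_0$. If there is no such $z$, return identity matrices.

There are at most $C\gamma^{-d}$ cells and grid values. Thus the number of choices of $z$ is bounded independently of $t$.

LEMMA 3.1. *If $\mathbb B_1=\mathbb B(c_o,3\Lambda Kt)\subset\Omega$ and $\operatorname{av}_{B_2}\delta^2\le\gamma^2$, then Unfold$(o,t)$ is $C\sqrt\gamma$-accurate on $B_0$.*

*Proof.* Consider $y=\tau-\bar\tau_o$, $b_i=\bar\tau_i-\bar\tau_o$ and $A_i=O_i$. This $b$ is uniformly within $C\gamma t$ of some $z$ in step 2, and that $z$ qualifies in step 3 by (2.7). Hence the selected solution $(y,b,A)$ satisfies

$$\operatorname{spread}(b)\ge\operatorname{spread}(\bar\tau)-C\gamma t. \tag{3.1}$$

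Apply (2.3) with $v=y$ and $M_i=A_iO_i^T$. By (1.1), $\operatorname{av}_{B_2}\mu^2\le C\gamma^2$. By (2.2), only patches of $B_2$ enter (2.3) on $\mathbb B_1$. Since $\|M_i\|_{\rm op}\le1$, the function $g=(\|\nabla u\|_{\rm op}-1)_+$ satisfies $\operatorname{av}_{\mathbb B_1}g^2\le C\gamma^2$.

Put $\Delta(x,x')=|u(x)-u(x')|^2-|x-x'|^2$. Integration along segments gives, for almost all pairs in $\mathbb B_1$,
$$\Delta(x,x')\le|x-x'|^2\int_0^1(2g+g^2)((1-\lambda)x+\lambda x')\,d\lambda .$$
Average over pairs, changing the variable $x'$ when $\lambda\ge\frac12$ and $x$ otherwise. We obtain

$$\operatorname{av}_{\mathbb B_1\times\mathbb B_1}\Delta_+\le C\gamma t^2. \tag{3.2}$$

Choose $i$ uniformly in $B_1$ and then $x$ uniformly in $\mathbb B(c_i,1)$. The law of $x$ is supported in $\mathbb B_1$ and has density at most $Ct^{-d}$. Its density is at least $ct^{-d}$ on $\mathbb B_0=\mathbb B(c_o,a)$, where $a=6\Lambda t$. Both $u(x)-b_i$ and $x-\bar\tau_i$ have root mean square at most $C\le C\gamma t$. For two independent such points, (3.1) therefore gives $\mathbb E\Delta\ge-C\gamma t^2$. Since $|\Delta|=2\Delta_+-\Delta$, (3.2) implies

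$$\operatorname{av}_{\mathbb B_0\times\mathbb B_0}|\Delta|\le C\gamma t^2. \tag{3.3}$$

Take $c_o$ as the origin, and let the next averages be over $\mathbb B_0$. Put $\omega=\operatorname{av}x_1^2=a^2/(d+2)$ and $P=\omega^{-1}\operatorname{av}u(x)x^T$. Expanding $\Delta$ and using $\operatorname{av}x=0$, we find
$$\operatorname{av}_{x,x'}\Delta(x,x')\,xx'^T=-2\omega^2(P^TP-I).$$
Thus $|P^TP-I|\le C\gamma$ by (3.3). The weight $w=(a^2-|x|^2)/(2\omega)$ has average $1$, and integration by parts gives $P=\operatorname{av}w\nabla u$. Hence
$$\operatorname{av}w|\nabla u-P|^2=\operatorname{av}w|\nabla u|^2-|P|^2\le d\operatorname{av}w(1+g)^2-d+C\gamma\le C\gamma .$$
On $\mathbb B(c_o,a/2)$ we have $w\ge1$, and this ball contains $\mathbb B(c_i,1)$ for every $i\in B_0$. By (2.3), $\operatorname{av}_{B_0}|M_i-\pi(P)|^2\le C\gamma$. The lemma follows from $|\pi(A_i)-\pi(P)O_i|\le2|M_i-\pi(P)|$. $\square$

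The proof used the convexity of $\mathbb B_1$. Near the boundary, maximizing the spread can distort the configuration, and we do not know where the boundary is. We shall detect such distortions by comparing two scales.

For $4\Lambda\le t\le r\le4KL$, let $\mathcal N(o,r,t)$ be a maximal $t/4$-separated subset of $B(o,Kr)$. It has at most $C(r/t)^d$ members. Two members are *linked* if their graph distance is at most $3t/4$. A member $a$ is *deep* if $c_a$ has depth at least $Ht$, where $H=6\Lambda K^2$.

LEMMA 3.2. *(a) Some set of deep members is connected by links and has balls $B(a,t)$ that cover all but a fraction $Ct/r$ of $B(o,r)$.*

*(b) Let $\mathcal C$ be any set of members that is connected by links and has this covering property. From fields $F^a$ that are $\epsilon$-accurate on $B(a,t)$, $a\in\mathcal C$, we can compute a field that is $C(t/r+(r/t)^d\epsilon)$-accurate on $B(o,r)$. If the $F^a$ are restrictions of one field that is also defined on $B(o,r)$, that field itself has this accuracy.*

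*Proof.* (a) Let $E$ consist of the $i\in B(o,r)$ whose centers have depth at least $2\Lambda(H+\Lambda)t$. By Definition 2.2(b), at most $Ctr^{d-1}$ patches of $B(o,r)$ lie outside $E$. The curve joining two centers of $E$ has depth at least $(H+\Lambda)t$ throughout. As in the proof of (2.2), follow it by centers within distance $1$ of the curve, at successive graph distances at most $\Lambda$. The corresponding patches lie in $B(o,Kr)$. Replace each by a nearest member of the net, chosen once and for all. These members are deep, and successive ones are at distance at most $t/2+\Lambda\le3t/4$. The union of these sequences, over all pairs in $E$, is the required set.

(b) Choose $U_a$ with $\operatorname{av}_{B(a,t)}|F^a-U_aO|\le\epsilon$. If $a$ and $a'$ are linked, both balls contain $B(a,t/4)$, which is at least a fraction $c$ of each. Along a spanning tree, fit each child to its parent on this common ball. By (2.6), the new matrix $U_{a'}$ of the child is within $C\epsilon$ of the matrix $U_a$ of its parent. For restrictions of one field, this holds without fitting. Thus all the fields are within $C(r/t)^d\epsilon$, on average, of a single $UO$. On each covered patch use any one of the fields, and elsewhere use the identity. The bound follows because $\sum_a|B(a,t)|\le C|B(o,r)|$. $\square$

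THEOREM 3.3. *For each $\eta>0$ there are $\kappa=\kappa(\eta,d,\Lambda)>0$ and a procedure with the following property. Given $o$ and $1\le r\le4KL$, it returns a frame field on $B(o,r)$ that is $\eta$-accurate whenever*

$$\operatorname{av}_{B(o,3K^3r)}\delta\le\kappa. \tag{3.4}$$

*Its cost is nearly linear in the total size of the patches in $B(o,3K^3r)$.*

*Proof.* We choose large numbers $m,m'$ and then small numbers $\gamma,\kappa$, in that order. Put $t=r/m$ and $t'=t/m'$.

Suppose first that $t'\ge1/\gamma$. For $a\in\mathcal N(o,r,t)$ compute $F^a=\text{Unfold}(a,2Kt)$. For $b\in\mathcal N(a,t,t')$ compute $G^b=\text{Unfold}(b,t')$. Every ball $B_2$ used here lies in $B(o,3K^3r)$ and is at least a fraction $c(mm')^{-d}$ of it. Since $\delta_i^2\le2\Lambda\delta_i$, the error hypothesis of Lemma 3.1 holds in every call if $\kappa$ is small.

*Accept* $a$ if, for every $b\in\mathcal N(a,t,t')$, the fit of $G^b$ to $F^a$ on $B(b,t')$ has average discrepancy at most $C_1m'^d\sqrt\gamma$. If $a$ is deep, Lemma 3.1 applies to $F^a$ and to all these $G^b$. By (2.2) and (2.6), a suitable constant $C_1$ therefore ensures that every deep $a$ is accepted.

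Now let $a$ be any accepted member. Lemma 3.1 applies to $G^b$ for each deep $b\in\mathcal N(a,t,t')$. Thus $F^a$ is $Cm'^d\sqrt\gamma$-accurate on each such $B(b,t')$. By both parts of Lemma 3.2, $F^a$ is $\epsilon_1$-accurate on $B(a,t)$, where
$$\epsilon_1=C(1/m'+m'^{2d}\sqrt\gamma).$$

Among the linked components of accepted members, take one whose balls cover the most of $B(o,r)$. It has the covering property by Lemma 3.2(a). Part (b) then gives accuracy $C(1/m+m^d\epsilon_1)$. Our order of choices makes this at most $\eta$.

It remains to treat $r<r_0=mm'/\gamma$. Here (3.4) gives $\delta_i\le Cr_0^d\kappa$ throughout $B(o,Kr)$. Call a pair $(i,l)$ in this ball usable if it satisfies Definition 2.1 with $2\Lambda$ in place of $\Lambda$ and $\theta^{(i)}$ in place of $\tau$. For small $\kappa$, every firm pair is usable. Hence usable pairs connect $o$ to all of $B(o,r)$.

On the centered overlap of a usable pair, $O_i^TO_l$ maps $\theta^{(l)}$ to $\theta^{(i)}$ with root mean square error at most $C(\delta_i+\delta_l)$. So does the orthogonal least squares solution. By the covariance bound, these two matrices differ by at most $C(\delta_i+\delta_l)$. Multiplying the solutions along a spanning tree gives accuracy $C(r_0)\kappa$, which is at most $\eta$ for small $\kappa$. $\square$

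**4. Reconstruction of Global Coordinates.** We first arrange the patches in nested cubes, following Christ [6]. Let $X_0$ be the set of all patches, and let $X_j$ be a maximal $8^j$-separated subset of $X_{j-1}$. Stop when one patch remains. Attach each member of $X_{j-1}$ to a nearest member of $X_j$. The descendants in $X_0$ of $o\in X_j$ form a *cube* $Q$ of level $j$.

Such a cube lies within distance $\frac87 8^j$ of $o$. It contains every patch at distance less than $8^j/4$ from $o$, because for $j\ge1$ the ancestor of that patch in $X_{j-1}$ is at distance less than $8^j/2$ from $o$. Thus $|Q|\asymp8^{jd}$, and each cube is at least a fraction $c$ of its parent.

For a function $f$ and a frame field $F$ on all patches, put
$$(\mathcal Mf)_i=\max_{Q\ni i}\operatorname{av}_Q|f|,\qquad F_i^\#=\max_{Q\ni i}\operatorname{dist}_Q(F,O),\qquad E(F)=\min_U\|F-UO\|_p .$$
Doob's inequality states that $\|\mathcal Mf\|_q\le\frac q{q-1}\|f\|_q$ for $q>1$. In particular, $\|F^\#\|_p\le CE(F)$. The converse is the inequality of Fefferman and Stein [8], whose short proof we include.

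LEMMA 4.1. *There is one orthogonal $U$ such that $\|F-UO\|_q\le C_q\|F^\#\|_q$ for all $1<q<\infty$.*

*Proof.* Let $S=\operatorname{av}F_iO_i^T$, $f_i=F_iO_i^T-S$ and $U=\pi(S)$. Then $\|F-UO\|_q\le2\|f\|_q$, and $\operatorname{av}_Q|f-\operatorname{av}_Qf|\le2\operatorname{dist}_Q(F,O)$. We claim that, for $0<\epsilon\le\frac12$ and $\lambda>0$,
$$|\{\mathcal Mf>2\lambda\}|\le|\{F^\#>\epsilon\lambda\}|+C\epsilon|\{\mathcal Mf>\lambda\}|.$$
If $\lambda<\operatorname{av}|f|$, the first set on the right contains every patch. Otherwise let $Q$ be a maximal cube with $\operatorname{av}_Q|f|>\lambda$, and let $f_0$ be the mean of $f$ on its parent. Then $|f_0|\le\lambda$. If $F^\#\le\epsilon\lambda$ somewhere on $Q$, we have $\sum_Q|f-f_0|\le C\epsilon\lambda|Q|$. The maximal subcubes of $Q$ with $\operatorname{av}|f|>2\lambda$ then have total size at most $C\epsilon|Q|$. This proves the claim. Integrate it against $\lambda^{q-1}d\lambda$ and choose $\epsilon$ small enough to absorb the last term. $\square$

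Fix $0<\eta<1$. For a cube $Q$ of level $j$ with center $o$, let $G^Q$ be the field of Theorem 3.3 for $B(o,2\cdot8^j)$, computed with accuracy parameter $c\eta$ and restricted to $Q$. Here $c$ is chosen so that $G^Q$ is $\eta$-accurate on $Q$ when (3.4) holds. Let $Z$ be the union of the cubes for which (3.4) fails. Jensen's inequality, the Vitali covering lemma and (2.2) give

$$(|Z|/s)^{1/p}\le C\kappa^{-1}\|\delta\|_p. \tag{4.1}$$

The *sweep* of a frame field $R$ is defined as follows. Start with $F=R$ and visit the cubes level by level, largest first. At $Q$, fit $G^Q$ to the current $F$. If the average discrepancy exceeds $9\eta$, overwrite $F$ on $Q$ by the fit.

LEMMA 4.2. *The result $R'$ of the sweep satisfies, for one orthogonal $U$,*
$$\|R'-UO\|_p\le CE(R)+C_\eta\|\delta\|_p,\qquad\|R'-UO\|_{2p}^2\le C\eta E(R)+C_\eta\|\delta\|_p ,$$
*where $C$ is independent of $\eta$.*

*Proof.* Call $Q$ good if $Q\not\subset Z$. Then $G^Q$ is $\eta$-accurate, and all ancestors of $Q$ are good. Call $|Q|\operatorname{dist}_Q(F,O)$ the mass of $F$ on $Q$. The masses on disjoint subcubes of $Q$ sum to at most the mass on $Q$.

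Suppose a good cube is overwritten. By (2.6), its value of $\operatorname{dist}_Q(F,O)$ exceeds $2\eta$ before the change, and it is at most $\eta$ afterwards. Thus its mass is at least halved. The total change $\sum_Q|F^{\rm new}-F|$ is at most $3|Q|(\operatorname{dist}_Q(F,O)+\eta)$, which is at most $9/2$ times the old mass.

Fix a good $Q$. Let $F^Q$ be the field just after $Q$ is visited, and let $\mathfrak m$ be its mass on $Q$. Whether or not $Q$ was overwritten, $\mathfrak m\le10\eta|Q|$. Moreover, $\mathfrak m\le5R_i^\#|Q|$ for all $i\in Q$. Indeed, either $F^Q=R$ on $Q$, or some cube containing $Q$ has been overwritten. In the latter case, the first such cube shows that $R_i^\#>2\eta$.

Arrange the good overwritten cubes below $Q$ in generations by inclusion. The masses of the first generation, taken just before overwriting, sum to at most $\mathfrak m$. By the halving property, the corresponding sum for generation $g$ is at most $2^{1-g}\mathfrak m$. Outside $Z$, only these cubes change the field. Hence
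$$\sum_{Q\setminus Z}|R'-F^Q|\le9\mathfrak m,\qquad \operatorname{dist}_Q(R',O)\le\frac{10\mathfrak m+2\sqrt d\,|Q\cap Z|}{|Q|}.$$
For a cube contained in $Z$, the distance is trivially at most $2\sqrt d$. We have proved the pointwise bound

$$(R')^\#\le100\min(\eta,R^\#)+2\sqrt d\,\mathcal M1_Z. \tag{4.2}$$

Now apply Lemma 4.1 with $q=p$ and $q=2p$. The conclusion follows from Doob's inequality, (4.1), and $\|\min(\eta,R^\#)\|_{2p}^2\le\eta\|R^\#\|_p$. $\square$

The second estimate makes the quadratic error of a linearization small, however poor $R$ may be. Put $\beta=\sqrt\eta$. The *linearized step* at a frame field $R$ minimizes $\|\mathrm{res}\|_p$, where

$$\mathrm{res}^{(i)}_j=y_j-b_i-(I+W_i)R_i\theta^{(i)}_j, \tag{4.3}$$

over $y$, $b$ and skew $W_i$ with $|W_i|\le\beta$. It returns $R_i^+=\pi((I+W_i)R_i)$.

We need only a solution with $\|\mathrm{res}\|_p\le\|\mathrm{res}^\circ\|_p+\beta\|W^\circ\|_p$ for every feasible competitor $(y^\circ,b^\circ,W^\circ)$. For $p=2$, (2.7) provides one in $\lceil\Lambda^2/\beta^2\rceil$ steps from $W=0$. For other $p$ we solve the convex program by the ellipsoid method.

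LEMMA 4.3. *For every orthogonal $U$,*
$$E(R^+)\le C\left(\|\delta\|_p+\beta\|R-UO\|_p+\beta^{-1}\|R-UO\|_{2p}^2\right).$$

*Proof.* The problem is equivariant under $R\mapsto U^TR$, so we may take $U=I$. Put $V_i=R_iO_i^T$ and $q_i=|V_i-I|$. Since $I-\operatorname{sym}V_i=\frac12(V_i-I)^T(V_i-I)$, we have $|I-\operatorname{sym}V_i|\le q_i^2/2$.

As a competitor take $y^\circ=\tau$ and $b_i^\circ=\bar\tau_i$. Let $W_i^\circ$ be the skew part of $V_i^T$ if $q_i\le\beta$, and zero otherwise. In the first case $(I+W_i^\circ)V_i-I=(I-\operatorname{sym}V_i)V_i$. In both cases, $|(I+W_i^\circ)V_i-I|\le q_i^2/\beta$ and $|W_i^\circ|\le q_i$. Therefore the computed solution satisfies
$$\|\mathrm{res}\|_p\le\Lambda\beta^{-1}\|q\|_{2p}^2+2\|\delta\|_p+\beta\|q\|_p .$$

Apply Lemma 2.4 to $v=y-\tau$, with translations $b_i-\bar\tau_i$ and $M_i=(I+W_i)V_i-I$. We have
$$\mu_i\le|\mathrm{res}^{(i)}|_i+2\delta_i,\qquad|\operatorname{sym}M_i|=|\operatorname{sym}(V_i-I+W_i(V_i-I))|\le q_i^2/2+\beta q_i .$$
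By (2.4), there is a skew $W_0$ such that $\|M-W_0\|_p$ obeys the bound in the lemma.

Both $I+M_i$ and $I+W_0$ have all singular values at least $1$. On such matrices, $\pi$ is the projection onto the convex set $\{\|A\|_{\rm op}\le1\}$, and so it is $1$-Lipschitz. Hence $|R_i^+-\pi(I+W_0)O_i|\le|M_i-W_0|$. $\square$

**ALGORITHM 4.1. Reconstruction of Global Coordinates:**

Given the patches, their local coordinates, $\Lambda$, $p$ and a tolerance $0<\varepsilon<\frac12$.

1. Clip the data. Construct the cubes and the fields $G^Q$ for a small constant $\eta$.
2. Start from $R_i=I$. Perform a sweep followed by a linearized step, and repeat this $\lceil C\log(1/\varepsilon)\rceil$ times.
3. Minimize $\|y-b_i-R_i\theta^{(i)}\|_p$ over $y$ and $b$. Return $y$ and $R$.

THEOREM 4.4. *Let $1<p<\infty$, let the covering be $\Lambda$-regular, and let the errors in (1.1) be arbitrary. There are an orthogonal $U$ and a vector $b$ such that the output of Algorithm 4.1 satisfies*

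$$\|R-UO\|_p+\|D(y-U\tau)\|_p+\frac1L\|y-U\tau-b\|_p\le C\|\min(\delta,1)\|_p+\varepsilon, \tag{4.4}$$

*where $C$ depends only on $d$, $\Lambda$ and $p$. For fixed $d,\Lambda,p$, the cost is polynomial in $n$ and $\log(1/\varepsilon)$. For $p=2$, the expected cost is $n\log^{O(1)}(n/\varepsilon)$.*

*Proof.* The clipped errors are at most $2\Lambda\min(\delta_i,1)$, so it suffices to prove the bound with $\|\delta\|_p$ for clipped data. By Lemmas 4.2 and 4.3, one round of step 2 gives
$$E(R^{\rm new})\le C_2\sqrt\eta\,E(R)+C_\eta\|\delta\|_p ,$$
with $C_2$ independent of $\eta$. Fix $\eta$ so that $C_2\sqrt\eta\le\frac12$. Initially $E(R)\le2\sqrt d$. After $m$ rounds, therefore, $E(R)\le C\|\delta\|_p+2^{1-m}\sqrt d$.

Let $U$ attain $E(R)$. In step 3, the competitor $y=U\tau$, $b_i=U\bar\tau_i$ has value at most $\Lambda E(R)+\|\delta\|_p$. By the triangle inequality, $\|D(y-U\tau)\|_p$ is at most twice this number. Now (2.5) gives (4.4).

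There are $O(\log(2s))$ levels, and the balls used at one level have bounded overlap. Thus step 1 and each sweep have nearly linear cost. For $p=2$, each linearized step and step 3 need a bounded number of Laplacian solves. $\square$

REMARK 4.1. If a fraction $\alpha$ of the patches have arbitrary coordinates and the others have errors at most $\delta$, the right side of (4.4) is at most $C(\delta+\alpha^{1/p})+\varepsilon$. In the plane, the theorem recovers orientations at all distances at a fixed noise level. This is impossible for the synchronization of rotations alone on the planar grid [1]; the translations supply the additional information.

REMARK 4.2. A *grid covering* consists of an $\ell\times\dots\times\ell$ grid $\tau^0$ of mesh $1/(4d)$, with all $3\times\dots\times3$ blocks as patches. It is regular with $\Lambda$ depending only on $d$. So are its images under maps $x\mapsto x+v(x)$, where $v$ has a small Lipschitz constant. Exact data for $\tau^0$ are also data for $(1+c\delta)\tau^0$ with errors at most $\delta$. Hence, for $\delta\le1$, no method can guarantee $\operatorname{Err}(y)<c\delta L$, and (4.4) has the optimal order.

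Two examples on the grid covering, centered at the origin, show that the standard methods do not satisfy (4.4).

EXAMPLE 1. Let $g(x)=x+x_1^2e_1/(8L)$, and let $\theta^{(i)}$ be the centered points $\nabla g(c_i)^{-1}g(\tau_j)$. Then $\delta_i\le C/L$, and Theorem 4.4 gives $\operatorname{Err}(y)\le C$. The alignment matrix of these data is that of the configuration $g(\tau)$. By [20, Theorem 2.6], its null space consists of the affine functions of $g(\tau)$. Whatever linear post-processing is used, the error is at least $cL$.

EXAMPLE 2. Fold the grid along a hyperplane $x_1=a$ near the origin, chosen so that no two points coincide. Use exact local coordinates of the folded grid as data. Relative to the unfolded grid, only the patches crossing the fold have errors. Thus $\|\delta\|_2\le CL^{-1/2}$, and Theorem 4.4 gives $\operatorname{Err}(y)\le C\sqrt L$. The folded configuration is fully overlapped and fits the data exactly. The alignment matrix method and exact least squares registration both return it, with error at least $cL$.

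**5. Independent Errors.** Let $d\ge2$ and $k_i\le\Lambda$. Suppose that the errors $\xi^{(i)}$ of different patches are independent, with

$$\mathbb E\xi^{(i)}=0,\qquad\mathbb E\delta_i^4\le\sigma^4. \tag{5.1}$$

Their laws are otherwise unknown. Put $\psi(L)=\sqrt{\log 2L}$ for $d=2$, and $\psi(L)=1$ for $d\ge3$.

We compute $R$ by Algorithm 4.1 with $p=4$. Then, using the unclipped data in (4.3), we obtain $y$ from the convex program

$$\min\ \|\mathrm{res}\|_2^2+\|W\|_4^4,\qquad W_i\text{ skew},\quad\sum_iW_i=0. \tag{5.2}$$

THEOREM 5.1. *(a) Up to an additive tolerance, this polynomial time estimator satisfies*
$$(\mathbb E\operatorname{Err}(y)^2)^{1/2}\le C(\sigma\psi(L)+\sigma^2L).$$

*(b) Let $0<\sigma\le1$, and let $\Lambda$ and $L$ be sufficiently large in terms of $d$. For every estimator there is an instance of this model, with diameter between $L/2$ and $2L$, on which*
$$(\mathbb E\operatorname{Err}(y)^2)^{1/2}\ge c(\sigma\psi(L)+\sigma^2L).$$

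*Proof.* (a) We compare (5.2) with a linear problem. For $x=(v,b,W)$, with $W$ constrained as in (5.2), put
$$(\mathcal Ax)^{(i)}_j=v_j-b_i-W_i(\tau_j-\bar\tau_i).$$
Since $W$ has mean zero, (2.4) gives

$$\|W\|_2+\|Dv\|_2\le C\|\mathcal Ax\|_2. \tag{5.3}$$

Let $x^1=(v^1,b^1,W^1)$ minimize $\|\mathcal Ax-\xi\|_2$, and put $r^1=\mathcal Ax^1-\xi$. Fix the translation so that $u=\sum\chi_i\bar v_i^1$ has mean zero. Then $x^1$ is linear in $\xi$. By (5.3), each entry of $W^1$ or $r^1$ has the form $\sum_l\langle\alpha_l,\xi^{(l)}\rangle$, with deterministic $\alpha_l$ and $\sum_l|\alpha_l|^2\le C$. By independence, its fourth moment is at most $C\sigma^4$.

By Jones's extension theorem [12], after $\Omega$ is scaled to diameter $1$ there is a linear extension $W^{1,2}(\Omega)\to W^{1,2}(\mathbb R^d)$ of norm at most $C$. Together with (2.1) and comparison with a cube, this shows that the $m$th nonzero Neumann eigenvalue of $\Omega$ is at least $cm^{2/d}/L^2$. By (2.3), we also have
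$$\|v^1\|_2\le C(s^{-1/2}\|u\|_{L^2}+\|Dv^1\|_2),\qquad s^{-1/2}\|\nabla u\|_{L^2}\le C\|Dv^1\|_2 .$$
By (5.3) and the min-max principle, the $m$th singular value of $\xi\mapsto v^1$ is therefore at most $C(1+Lm^{-1/d})$. The covariance matrix of $\xi$ is at most $C\sigma^2I$, and $s\asymp L^d$. Hence

$$\mathbb E\|v^1\|_2^2\le\frac{C\sigma^2}s\sum_{m\le Cs}(1+L^2m^{-2/d})\le C\sigma^2\psi(L)^2. \tag{5.4}$$

As in Lemma 4.3, we may take $U=I$ in (4.4). Put $V_i=R_iO_i^T$ and $q_i=|V_i-I|$. Let $S_i$ be the skew part of $V_i$, and $\bar S=\operatorname{av}S_i$. The quantity
$$\Gamma=\|q\|_4^2+\|\delta\|_4^2+\|W^1\|_4^2+\|r^1\|_4^2$$
satisfies $\mathbb E\Gamma^2\le C\sigma^4$, by Theorem 4.4. Write $R_i\theta^{(i)}_j=\tau_j-\bar\tau_i+\zeta^{(i)}_j$, so that $|\zeta^{(i)}|_i\le\Lambda q_i+\delta_i$. After substituting $y=\tau+v$ and shifting $b_i$ by $\bar\tau_i$, we have
$$\mathrm{res}(x)=\mathcal Ax-\mathcal Ex-\zeta,\qquad(\mathcal Ex)^{(i)}=W_i\zeta^{(i)} .$$

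Consider the feasible point $x^\circ=(v^1+\bar S\tau,\ b^1+\bar S\bar\tau,\ W^1-S+\bar S)$. Direct substitution gives
$$\mathrm{res}(x^\circ)-r^1=(I-\operatorname{sym}V_i)(\tau_j-\bar\tau_i)-(V_i-I)\xi^{(i)}_j-W_i^\circ\zeta_j^{(i)}.$$
Thus $\|\mathrm{res}(x^\circ)-r^1\|_2+\|W^\circ\|_4^2\le C\Gamma$.

Let $\hat x$ solve (5.2). Put $z=\hat x-x^\circ$, $X=\|\mathcal Az-\mathcal Ez\|_2$ and $Y=\|\hat W\|_4^2$. Hölder's inequality and (5.3) give
$$\|\mathcal Ez\|_2\le C(\Gamma+\sqrt{\Gamma Y}),\qquad|\langle r^1,\mathcal Ez\rangle|\le C\Gamma\|\mathcal Az\|_2\le C\Gamma(X+\|\mathcal Ez\|_2).$$
Also $\langle r^1,\mathcal Az\rangle=0$. Comparing the values of (5.2) at $\hat x$ and $x^\circ$, we obtain
$$X^2+Y^2\le\|W^\circ\|_4^4-2\langle\mathrm{res}(x^\circ),\mathcal Az-\mathcal Ez\rangle\le C\Gamma(\Gamma+X+\sqrt{\Gamma Y}).$$
It follows that $X+Y\le C\Gamma$, and then $\|\mathcal Az\|_2\le C\Gamma$. By (5.3) and (2.5), $y$ is within $CL\Gamma$ of a translate of $(I+\bar S)\tau+v^1$. Finally, $I+\bar S$ is within $|\bar S|^2\le\Gamma$ of an orthogonal matrix. Thus $\operatorname{Err}(y)\le C\|v^1\|_2+CL\Gamma$, and (5.4) proves (a).

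(b) We use the grid covering of Remark 4.2 and prove the two terms separately. In what follows $c_0$ is a sufficiently small constant.

For the second term, let $J_\pm=I\pm c_0\sigma(e_1e_2^T-e_2e_1^T)$. Then $J_\pm=V_\pm P$, where $V_\pm$ is a rotation and $P$ stretches the first two coordinates by $(1+c_0^2\sigma^2)^{1/2}$. In one instance, take $\tau=\tau^0$ and $O_i\theta_j^{(i)}=J_\pm(\tau_j-\bar\tau_i)$, with an independent fair sign for each patch. These errors satisfy (5.1). In a second instance, take $\tau=P\tau^0$ and no errors. If the $O_i$ are independent and Haar distributed, the two instances give the same law for the data. Their configurations differ by at least $c\sigma^2L$ modulo rigid motions. Thus the error is at least $c\sigma^2L$ in one of them, for some fixed choice of the $O_i$.

For the first term, take $O_i=I$. Let $\xi^{(i)}$ be obtained by centering independent $N(0,c_1^2\sigma^2I)$ vectors, with $c_1$ chosen to satisfy (5.1). Consider
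$$\tau=\tau^0+v,\qquad v=e_1\sum_k\epsilon_k\alpha_k\phi_k,\qquad\epsilon_k=\pm1,$$
where the $\phi_k$ are orthonormal in mean square on the grid. For $d=2$, with grid indices $g_1,g_2$, take
$$\phi_k(g)=2\cos\frac{\pi k_1(g_1-\frac12)}\ell\cos\frac{\pi k_2(g_2-\frac12)}\ell,\qquad\alpha_k=\frac{c_0\sigma}{|k|},\qquad1\le k_1,k_2\le\sqrt\ell .$$
For $d\ge3$, let $\alpha_k\phi_k$ be the checkerboard $\pm c_0\sigma$ on the $k$th of $\lfloor\ell/2\rfloor^d$ disjoint blocks of side two, and zero elsewhere.

In both cases the $\phi_k$ are orthogonal to affine functions, and $A^2=\sum\alpha_k^2\asymp\sigma^2\psi(L)^2$. The increments of $v$ between neighbors are at most $Cc_0\sigma$, so all these coverings are regular. The squared increments of a single $\alpha_k\phi_k$ sum to at most $Cc_0^2\sigma^2$. Changing one sign therefore gives a Kullback–Leibler divergence of at most $\frac12$, and by Pinsker's inequality no test finds that sign with error probability below $\frac14$. Summing over $k$ (Assouad's argument [17]), every estimator of $v$ has mean square error at least $cA^2$ on average over the signs.

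It remains to remove the rigid motion. Given $y$, replace it by its best rigid fit to $\tau^0$. Write $y=U\tau+b+w$, where $w$ has root mean square $e=\operatorname{Err}(y)$. Then $(U-I)\tau^0+b$ has root mean square at most $2(e+A)$, so $|U-I|\le C(e+A)/L$. Projecting $y$ onto the span of the $\phi_k$ thus estimates $v$ with error at most $e+CA(e+A)/L$. Since $A/L\to0$ uniformly in $\sigma\le1$, we conclude that $\mathbb Ee^2\ge cA^2$ for some choice of signs. $\square$

REMARK 5.1. The factor $\psi(L)$ is familiar from linear estimation with relative measurements [4]. The term $\sigma^2L$ arises from the unknown frames, which are incidental parameters in the sense of Neyman and Scott [15]. At a fixed noise level, the best relative error is of order $\sigma^2$ and does not tend to zero as the domain grows.

**6. Localization and Manifold Learning.** Let $\tau_1,\dots,\tau_N$ be independent samples from a density bounded above and below on a bounded Lipschitz domain $\Omega_0$. Fix $0<a<1$ and a small scale $h$. Suppose the centers are $ah$-separated sample points, and every sample point is within $h/2$ of a center. Suppose also that each patch contains all sample points within $5h$ of its center and none beyond $h/a$. In this section constants may depend on $\Omega_0$, the density bounds and $a$.

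If $Nh^d\ge C\log N$, then with probability tending to one every such covering is $\Lambda$-regular after division by $h$, with $\Lambda$ bounded and $k_i\asymp Nh^d$. To see this, apply Chernoff's inequality to the cells of a grid whose mesh is a small multiple of $h$. Every cell holds at most $CNh^d$ points, and every cell inside $\Omega_0$ holds at least $cNh^d$. Each set $\Omega_0\cap\mathbb B(x,h/2)$, $x\in\Omega_0$, contains a full $3\times\dots\times3$ block of cells. This gives the covering condition, and gives firm overlap for centers within $4h$. Theorem 4.4 now yields, in the original units and up to the tolerance,

$$\operatorname{Err}(y)\le C\|\delta\|_2, \tag{6.1}$$

where $\delta_i$ is measured in units of $h$.

COROLLARY 6.1. *Let the points be uniform in the unit cube, with $r\le1$ and $Nr^d\ge C\log N$. Suppose the squared distances of all pairs within distance $r$ are given, with arbitrary errors of size at most $\Delta$. With probability tending to one, a polynomial time algorithm achieves $\operatorname{Err}(y)\le C\Delta/r^2$.*

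*Proof.* Put $h=r/20$. If $\Delta>h^2/100$, return $y=0$. Otherwise the measured distances are accurate to $h/10$. Choose a maximal set of centers with no measured distance below $h/3$. Form each patch from the points at measured distance at most $6h$ from its center. This covering has the form above, and all distances within a patch are measured.

Let $T_i$ be the centered $d\times k_i$ matrix of true coordinates. Classical scaling, which takes a nearest positive semidefinite matrix of rank at most $d$ to the centered Gram matrix, gives $\Theta_i$ with $|\Theta_i^T\Theta_i-T_i^TT_i|\le k_i\Delta$. By [18, Lemma 5.4],
$$\min_U|U\Theta_i-T_i|\le2|\Theta_i^T\Theta_i-T_i^TT_i|/\sigma_{\min}(T_i).$$
Since $\sigma_{\min}(T_i)\ge ch\sqrt{k_i}$, we have $\delta_i\le C\Delta/h^2$. Apply (6.1). $\square$

This attains the dilation lower bound of [10]. The next result uses the fact that (4.4) involves only an average of the errors.

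COROLLARY 6.2. *Let $f:\Omega_0\to\mathbb R^m$ be bi-Lipschitz, with $\nabla f^T\nabla f=I$ almost everywhere, and let $x_j=f(\tau_j)$ be observed. Suppose $h\to0$ and $Nh^d/\log N\to\infty$. Then local principal component analysis at scale $h$, followed by Algorithm 4.1 with $p=2$ and $\varepsilon\to0$, gives $\operatorname{Err}(y)\to0$ in probability.*

*Proof.* Let $K_f$ be a bi-Lipschitz constant of $f$. Take a maximal $h/(2K_f)$-separated subset of the $x_j$ as centers, and ambient balls of radius $5K_fh$ as patches. This covering has the form above, and all $\delta_i$ are bounded.

Suppose the centered data of a patch are $X=JT_i+E$, with $J^TJ=I$. Let $\Theta_i=V^TX$ be their leading $d$ principal components. Then $|X-V\Theta_i|\le|E|$. Since $J^TV$ is a contraction, it is an average of orthogonal matrices, and so
$$\min_U|U\Theta_i-T_i|\le|V\Theta_i-JT_i|\le2|E|.$$

Given $\alpha>0$, Egorov's theorem provides a set $\Omega_1$ that omits volume at most $\alpha$ and on which $f$ is uniformly differentiable with $\nabla f^T\nabla f=I$. By the last inequality, $\delta_i\to0$ uniformly over the patches for which $\mathbb B(c_i,h)$ meets $\Omega_1$. The other patches form a fraction at most $C\alpha$. Thus $\|\delta\|_2\to0$, and (6.1) applies. $\square$

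No bound on curvature is needed here. Creased sheets and the $C^1$ isometric embeddings of Nash and Kuiper are included.

**7. Concluding Remarks.** For regular coverings, rigid alignment can be performed efficiently and with the optimal order of error, however many patches there are. The growth of the error seen in Example 1 comes from the alignment matrix method and is not inherent in the problem.

Several questions remain. The constants are very large, chiefly because of the enumeration in Algorithm 3.1, and we do not claim that the method is practical as it stands. Any procedure with the property in Theorem 3.3 could replace that step. Regularity is stronger than full overlap, and thin or highly nonuniform coverings are not treated. Finally, the lower bound $\sigma^2L$ uses the fact that the law of the errors is unknown. We do not know the best rate for Gaussian errors of known variance.
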